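\documentclass[11pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[margin=1.1in]{geometry}


\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem*{hypothesis}{Hypothesis PLC}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pl}{\mathcal{P}}
\newcommand{\Un}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}

\begin{document}
\title{\textbf{An exponential measurement gap for efficient signal recovery with tight frames, assuming that planted label cover is hard}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}~~Under the $D$-restricted isometry property, $l_1$-analysis recovers a signal $f$ when $D^*f$ is nearly sparse. This paper concerns signals $f=Dx$ with $x$ sparse. We assume that a planted label cover problem is hard for circuits of subexponential size. We then construct random tight frames of $\R^N$ with $d=\exp((\log N)^{O(1)})$ columns, together with signals that have $(\log N)^{O(1)}$ nonzero coefficients. Exhaustive search recovers these signals from $(\log N)^{O(1)}$ measurements. In contrast, every method of size polynomial in $d$ that takes $M$ linear measurements has, with high probability, squared relative error at least $1-M/N-o(1)$. This is the error obtained by ignoring sparsity. The method may know $D$ and choose its measurements adaptively, and the noise level is only $2^{-N}$. The bound follows from a stronger fact, proved under the same assumption: any signal on a fine grid can be made sparse in a random tight frame that no efficient test can link to it. We also prove, unconditionally, that low-degree tests do not solve the planted problem.
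\end{quote}

{\bf AMS Classification (2020)}:~~94A12, 42C15, 68Q17, 68P30, 62J05

\section{Introduction}

Compressed sensing seeks to reconstruct $f\in\R^N$ from the data
\begin{align*}
b=\Phi f+z,
\end{align*}
where $\Phi\in\R^{M\times N}$ is known and $z$ is noise. Many signal models are built on a \emph{tight frame}, that is, a matrix $D\in\R^{N\times d}$ with $DD^*=I$. We say that $f$ is \emph{$s$-sparse in $D$} if $f=Dx$ for some $x$ with at most $s$ nonzero entries. Cand\`es, Eldar, Needell and Randall \cite{CENR} introduced the following condition for this model.

\begin{definition}
($D$-RIP) The constant $\delta_s$ of $\Phi$ is the least $\delta\ge0$ such that
\begin{align*}
(1-\delta)\|f\|_2^2\le\|\Phi f\|_2^2\le(1+\delta)\|f\|_2^2
\end{align*}
for every $f$ that is $s$-sparse in $D$.
\end{definition}

Suppose that $\|z\|_2\le\varepsilon$. The $l_1$-analysis method minimizes $\|D^*\tilde f\|_1$ subject to $\|\Phi\tilde f-b\|_2\le\varepsilon$. It was shown in \cite{CENR} that $\delta_{2s}<0.08$ implies
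\begin{align}\label{eq:analysis}
\|\tilde f-f\|_2\le A\varepsilon+B\,\frac{\|D^*f-(D^*f)_{[s]}\|_1}{\sqrt s},
\end{align}
where $y_{[s]}$ keeps the $s$ largest entries of $y$. Later sufficient conditions include $\delta_s<0.307$ \cite{LLS}, and $\delta_s<1/3$ or $\delta_{2s}<1/\sqrt2$ \cite{ZL15}. Huang, Wang, Zhang and Wang \cite{HWZW}, whose paper is our starting point, give the condition $\delta_{ts}<t/(4-t)$ for $0<t<4/3$. It matches the sharp bound for $D=I$ \cite{CZ,ZL18}.

These works are motivated by signals that are sparse in $D$. However, \eqref{eq:analysis} is informative only when $D^*f=D^*Dx$ is compressible, and this may fail when $x$ is sparse. The measurements are not at fault. If $\delta_{2s}\le1/2$, then every $\tilde f$ that is $s$-sparse in $D$ and fits the data within $\varepsilon$ satisfies
\begin{align}\label{eq:search}
\|\tilde f-f\|_2\le2\sqrt2\,\varepsilon ,
\end{align}
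and $O(s\log d)$ random measurements give $\delta_{2s}\le 1/2$ for any $D$. But a direct search for $\tilde f$ examines about $d^s$ supports. The known efficient methods need something more, such as incoherence \cite{RSV}, an approximate projection oracle \cite{DNW}, a narrow descent cone \cite{MBKW}, or a random support \cite{CMS}. We ask how many measurements an efficient method needs when $D$ is an arbitrary tight frame.

With Gaussian measurements, this is the problem of sparse linear regression with a correlated Gaussian design. Hardness results for finding a sparse coefficient vector \cite{Nat,ZWJ} do not answer it, because $\tilde f$ is not required to be sparse. The bounds of \cite{KKMR21} concern the preconditioned Lasso. For general estimators, the closest earlier results are those of Kelner, Koehler, Meka and Rohatgi \cite{KKMR24} and of Buhai, Ding and Tiegel \cite{BDT}. Assuming that sparse principal component analysis with a negative spike is hard, they show that about $s^2$ samples are needed when the covariance is unknown. Chandrasekaran, Meka and Stavropoulos \cite{CMS} describe an exponential gap as widely believed, and point out that there is not even an accepted candidate for a hard instance.

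In this paper we prove such a gap, conditionally on the hardness of a planted label cover problem (Hypothesis PLC in Section 2). For $s$ and $\log d$ both polylogarithmic in $N$, we show that a method of size polynomial in $d$ needs $(1-o(1))N$ measurements to reach a vanishing relative error, when the noise has standard deviation $2^{-N}$. Thus
\begin{align*}
O(s\log d)\ \text{ measurements suffice, while efficient methods need }\ \exp\big((s\log d)^{\Omega(1)}\big).
\end{align*}
The lower bound holds although $D$ is known. It covers Gaussian matrices, matrices designed efficiently from $D$, and adaptive measurements. In particular, under the hypothesis, no efficient decoder can drop the last term of \eqref{eq:analysis} for signals that are sparse in $D$, even when $\delta_{ts}\to0$ and $t\to\infty$.

The proof rests on one construction. From planted label cover we obtain a matrix that sends an $n$-sparse zero-one vector to a prescribed $n^{1+\beta}$-sparse one, for a constant $\beta>0$, and that reveals nothing about this output to an efficient observer. The output can serve as the input of a second such matrix, and so on. A product of $O(\log\log N)$ of these matrices sends a vector of polylogarithmic sparsity to any desired signal on a fine grid.

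Several ingredients are borrowed. The interpolation in Lemma \ref{lem:step} is that of secret sharing \cite{Sha}, instance hiding \cite{BF} and private information retrieval \cite{CGKS}; in the language of \cite{GI}, it is a distributed point function. The iteration and its hybrid argument are modelled on the extension of pseudorandom generators \cite{GGM}. Planted subgraphs were used for cryptography in \cite{ABW}, and with keys of logarithmic length in \cite{ABIKN}.

Section 2 states the hypothesis and collects the lemmas. Section 3 presents the main results, and Section 4 proves them. Section 5 discusses what is left open.

\section{Some technical lemmas}

We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. A \emph{circuit} is a Boolean circuit, which may use random bits, and its size is its number of gates. Numbers are encoded in binary. Two distributions are \emph{$(S,\eta)$-indistinguishable} if the acceptance probabilities of any circuit of size at most $S$ under them differ by at most $\eta$.

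\begin{definition}
(Planted label cover) An \emph{$(n,m,k)$-pattern} is a map $a:[m]\times[k]\to[n]$. We regard $a(e,1),\dots,a(e,k)$ as the vertices of an edge $e$. Given integers $U$ and $Q$, a \emph{table} $\pi$ is a family of functions
\begin{align*}
\pi_{e,\tau}:[U]\to\{0,\dots,Q-1\},\qquad e\in[m],\ \tau\in[k].
\end{align*}
Under the \emph{uniform law} $\Un$, all values $\pi_{e,\tau}(v)$ are independent and uniform. Under the \emph{planted law} $\Pl$, we first draw independent uniform labels $u_1,\dots,u_n\in[U]$ and $\rho_1,\dots,\rho_m\in\{0,\dots,Q-1\}$. We then set
\begin{align*}
\pi_{e,\tau}(u_{a(e,\tau)})=\rho_e\qquad\text{for all }e,\tau,
\end{align*}
and draw the remaining values independently and uniformly.
\end{definition}

In a planted table the vertices can be labelled so that the vertices of each edge all report the same value. We assume that this cannot be detected quickly.

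\begin{hypothesis}
There are constants $\beta\in(0,1/3]$ and $\gamma\in(0,1)$ and an integer $\alpha\ge1$ with the following property. For every large $n$, put
\begin{align}\label{eq:par}
m=\lceil n^{1+\beta}\rceil,\qquad k=\lceil n^\beta\rceil,\qquad Q=n^3,\qquad U=n^\alpha .
\end{align}
Then there is an $(n,m,k)$-pattern for which $\Pl$ and $\Un$ are $(2^{n^\gamma},1/n)$-indistinguishable.
\end{hypothesis}

Distinguishing planted from random label cover was studied by Chlamt\'a\v{c}, Manurangsi, Moshkovitz and Vijayaraghavan \cite{CMMV}, who proposed that it becomes hard where local algorithms fail. The parameters and the subexponential form above are our own assumption. It allows $\beta$ and $\gamma$ to be arbitrarily small and $\alpha$ arbitrarily large. Theorem \ref{thm:low} gives evidence for it.

We now describe one step of the construction. Fix a large $n$, the parameters \eqref{eq:par} and a pattern. Put $R=\lceil n^{\beta/2}\rceil$, and let $r$ be an integer with $1\le r\le n^{\beta/2}$. Then
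\begin{align}\label{eq:deg}
r(R-1)\le k-1 .
\end{align}
Let $\K=[U]^r$, and let $\K'$ be a subset of $\{0,\dots,R-1\}^r$. For $u\in\K^n$, let $\chi(u)\in\R^{[n]\times\K}$ have entry $1$ at the $n$ positions $(i,u_i)$ and $0$ elsewhere. Define $\chi(w)\in\R^{[m]\times\K'}$ for $w\in(\K')^m$ in the same way.

For $y\in\K'$, $\xi\in\R^r$ and $\tau\in[k]$, set
\begin{align*}
p_y(\xi)=\prod_{l=1}^r\ \prod_{\substack{0\le c<R\\ c\ne y_l}}\frac{\xi_l-c}{y_l-c},
\qquad
\lambda_\tau=\prod_{\nu\in[k]\setminus\{\tau\}}\frac{\tau}{\tau-\nu}.
\end{align*}
On $\K'$, the polynomial $p_y$ is the indicator of the point $y$. By \eqref{eq:deg} its degree is at most $k-1$.

Let $\Pi=(\pi^1,\dots,\pi^r)$ be an $r$-tuple of tables. For $v\in\K$ write $\Pi_{e,\tau}(v)=(\pi^l_{e,\tau}(v_l))_{l\le r}$. Define a matrix $T(\Pi)$, with rows indexed by $[m]\times\K'$ and columns by $[n]\times\K$, by
\begin{align}\label{eq:T}
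T(\Pi)_{(e,y),(i,v)}=\sum_{\tau:\ a(e,\tau)=i}\lambda_\tau\,p_y\big(\Pi_{e,\tau}(v)/\tau\big).
\end{align}

Finally, for $u\in\K^n$ and $w\in(\K')^m$, define a law $\Pl_{u,w}$ of $\Pi$. Draw $\rho_1,\dots,\rho_m$ independently and uniformly from $\{0,\dots,Q-1-k(R-1)\}^r$, and set
\begin{align}\label{eq:plant}
\Pi_{e,\tau}(u_{a(e,\tau)})=\rho_e+\tau w_e\qquad\text{for all }e,\tau .
\end{align}
The addition is in $\mathbb Z^r$, and the result lies in $\{0,\dots,Q-1\}^r$. This prescribes one value of each function $\pi^l_{e,\tau}$. All other values are independent and uniform.

\begin{lemma}\label{lem:step}
If $\Pi$ is drawn from $\Pl_{u,w}$, then $T(\Pi)\chi(u)=\chi(w)$. For every $\Pi$, the entries of $T(\Pi)$ are integer multiples of $((k-1)!)^{-2}$ and have absolute value at most $(kQ)^k$.
\end{lemma}

\begin{proof}
Fix $(e,y)$ and let $\psi(\theta)=p_y(w_e+\theta\rho_e)$, a polynomial in $\theta$ of degree at most $k-1$. The $\lambda_\tau$ are the Lagrange weights that evaluate such a polynomial at $0$ from its values at $1,1/2,\dots,1/k$. By \eqref{eq:T} and \eqref{eq:plant},
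\begin{align*}
\big(T(\Pi)\chi(u)\big)_{(e,y)}=\sum_{\tau=1}^k\lambda_\tau\,\psi(1/\tau)=\psi(0)=p_y(w_e)=\chi(w)_{(e,y)} .
\end{align*}

Next, $\lambda_\tau=\pm\tau^{k-1}/((\tau-1)!\,(k-\tau)!)$, and this denominator divides $(k-1)!$. For integral $\xi$, the denominator of $\tau^{k-1}p_y(\xi/\tau)$ divides $((R-1)!)^r$, which divides $(k-1)!$ by \eqref{eq:deg}. The size bound follows from $|\lambda_\tau|\le k^{k-1}$ and $|p_y(\Pi_{e,\tau}(v)/\tau)|\le Q^{k-1}$.
\end{proof}

\begin{lemma}\label{lem:hide}
Assume Hypothesis PLC, let $n$ be large, and use the pattern that the hypothesis provides. Fix $w\in(\K')^m$. Draw $u$ uniformly from $\K^n$ and then $\Pi$ from $\Pl_{u,w}$. The law of $\Pi$ is $(2^{n^\gamma-1},\,9n^{-5/6})$-indistinguishable from $\Un^r$.
\end{lemma}

\begin{proof}
Replace every coordinate of every $\rho_e$ by a uniform element of $\{0,\dots,Q-1\}$, and read \eqref{eq:plant} modulo $Q$. In total variation, this changes the law of $\Pi$ by at most
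\begin{align*}
mr\cdot\frac{k(R-1)}{Q}\le\frac{mk^2}{Q}\le8n^{3\beta-2}\le\frac8n .
\end{align*}

After the change the tables $\pi^1,\dots,\pi^r$ are independent, because the coordinates of the $u_i$ and the $\rho_e$ are. Let $\sigma_l$ be the map on tables that adds $\tau w_{e,l}$, modulo $Q$, to \emph{every} value of $\pi_{e,\tau}$. Then $\pi^l$ has the law of the image of $\Pl$ under $\sigma_l$. The map $\sigma_l$ preserves $\Un$, and it is computed by $n^{O(1)}\le2^{n^\gamma-1}$ gates.

Now replace the $r$ tables by uniform ones, one at a time. In each replacement the other tables can be fixed by averaging, so the hypothesis bounds the change in acceptance probability by $1/n$. The total is at most $(r+8)/n\le9n^{-5/6}$.
\end{proof}

The next lemma completes an integer matrix to a rational tight frame. Zero columns are allowed.

\begin{lemma}\label{lem:tight}
Let $F$ be an $N\times d_0$ integer matrix with entries of absolute value at most $2^p$, where $p\ge1$ is an integer, and put $c=2^pNd_0$. There is an integer matrix $E$ with $3N^2(\lfloor\log_2c\rfloor+1)$ columns such that $c^{-1}[F,E]$ is a tight frame. It is computed from $F$ by a circuit of size polynomial in $N$, $d_0$ and $p$.
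\end{lemma}

\begin{proof}
Let $H=c^2I-FF^*$. Each row of $FF^*$ has $l_1$ norm at most $Nd_04^p\le c^2$. With $v_{ij}=e_i+\operatorname{sign}(H_{ij})e_j$ we have
\begin{align*}
H=\sum_{i<j}|H_{ij}|\,v_{ij}v_{ij}^*+\sum_i\Big(H_{ii}-\sum_{j\ne i}|H_{ij}|\Big)e_ie_i^* .
\end{align*}
There are at most $N^2$ terms, and their weights are integers in $[0,c^2]$. By its expansion in base four, each weight is a sum of $3(\lfloor\log_2c\rfloor+1)$ squares of integers. Hence $H=EE^*$ for a matrix $E$ of the stated form.
\end{proof}

We also use a standard consequence of the covering argument in \cite{BDDW}; see also \cite{CENR,RSV}.

\begin{lemma}\label{lem:rip}
There are absolute constants $c_1,c_2>0$ such that the following holds for every $D\in\R^{N\times d}$ and $\delta\in(0,1)$. Let $\Phi$ have independent entries, either all $N(0,1/M)$ or all uniform on $\{\pm M^{-1/2}\}$. If $M\ge c_1\delta^{-2}s\log(2d/\delta)$, then $\delta_s\le\delta$ with probability at least $1-2e^{-c_2\delta^2M}$.
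\end{lemma}

\section{Main results}

\noindent A. Hidden Sparsity

\medskip
Let $\mathcal G_N$ be the grid of all $f\in\R^N$ whose entries are integer multiples of $4^{-N}$ in $[-2^N,2^N)$.

\begin{theorem}\label{thm:hide}
Assume Hypothesis PLC. There is a constant $C\ge1$ such that the following holds for all large $N$ and all integers $s$ with $(\log N)^C\le s\le N$. There are an integer $d\ge N$ with
\begin{align}\label{eq:d}
\log d\le C\Big(\frac{\log N}{\log s}\Big)^{C}\log s
\end{align}
and laws $\mathcal D_*$ and $(\mathcal D_f)_{f\in\mathcal G_N}$ on $N\times d$ tight frames, whose entries are rational numbers with $N^{O(1)}$ digits, such that for every $f\in\mathcal G_N$:
\begin{enumerate}
\item[(i)] $f$ is $s$-sparse in every frame in the support of $\mathcal D_f$;
\item[(ii)] $\mathcal D_f$ and $\mathcal D_*$ are $(d^{\log d},s^{-1/2})$-indistinguishable.
\end{enumerate}
\end{theorem}

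\begin{remark}
The law $\mathcal D_*$ does not depend on $f$, and the circuit in (ii) may depend on $f$. So even an observer who knows the signal cannot tell a frame in which it is sparse from a frame drawn without reference to it.
\end{remark}

\begin{remark}\label{rem:range}
For $s=\lceil(\log N)^C\rceil$, the bound \eqref{eq:d} gives $\log d\le C(\log N)^C$, and hence $N\ge\exp((s\log d)^c)$ for a constant $c>0$. For $s=\lceil N^\eta\rceil$ with fixed $\eta\in(0,1)$, it gives a frame with polynomially many columns.
\end{remark}

\noindent B. Gaussian Noise

\medskip
A \emph{sensing scheme} with $M$ measurements is a circuit that works in rounds. It first receives $D$. In round $j\le M$ it outputs a vector $\phi_j\in\R^N$ with $\|\phi_j\|_2\le N$, and then reads binary digits of
\begin{align*}
b_j=\langle\phi_j,f\rangle+z_j .
\end{align*}
At the end it outputs a vector $\tilde f\in\R^N$, which need not be sparse. All numbers are in fixed-point notation, so their precision is limited only by the size of the circuit. The bound on $\|\phi_j\|_2$ fixes the scale of the noise.

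\begin{theorem}\label{thm:sense}
Assume Hypothesis PLC, and let $s$ and $d$ be as in Theorem \ref{thm:hide}. There is a law of pairs $(D,f)$ such that $D$ is an $N\times d$ tight frame, $f$ is always $s$-sparse in $D$, and $\|f\|_2^2/N\to1$ in probability, with the following property. Let the $z_j$ be independent $N(0,4^{-N})$ variables, independent of $(D,f)$. For every fixed $K$, all large $N$ and all $M\le N$, every sensing scheme with $M$ measurements and size at most $d^K$ satisfies
\begin{align}\label{eq:main}
\Pr\Big(\|\tilde f-f\|_2^2\le N-M-2N^{2/3}\Big)\le s^{-1/2}+3N^{-1/3}.
\end{align}
\end{theorem}

\begin{remark}
The bound is sharp up to $o(N)$. The signal in the proof is a rounded standard Gaussian vector, so measuring $M$ coordinates and estimating the others by zero gives squared error $N-M+o(N)$. On the other hand, by Lemma \ref{lem:rip} and \eqref{eq:search}, exhaustive search reaches an exponentially small error from $O(s\log d)$ random measurements.
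\end{remark}

\begin{remark}
Take the $\phi_j$ to be standard Gaussian, rounded far below the noise level. The pairs $(D^*\phi_j,b_j)$ are then samples of sparse linear regression with the known covariance $D^*D$, and the prediction error of an estimate $\tilde x$ is $\|D\tilde x-f\|_2^2$. So, under Hypothesis PLC, efficient regression needs $\exp((s\log d)^c)$ samples. The conditional bounds of \cite{KKMR24,BDT}, which rest on a different assumption, are about $s^2$. There is no conflict with the algorithm of \cite{CMS}, since our support is correlated with $D$.
\end{remark}

\noindent C. Bounded Noise

\medskip
We return to the setting of \eqref{eq:analysis}.

\begin{corollary}\label{cor:rip}
Assume Hypothesis PLC. Let $s=\lceil(\log N)^C\rceil$, let $d$ be as in Theorem \ref{thm:hide}, and put $\varepsilon=2^{-N/2}$. Fix $K$, let $N$ be large, and consider any decoder $(D,\Phi,b)\mapsto\tilde f$ of size at most $d^K$. Then there are a tight frame $D$, a signal $f$ that is $s$-sparse in $D$, a noise vector with $\|z\|_2\le\varepsilon$, and a matrix $\Phi$ with
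\begin{align*}
\delta_{ts}\le N^{-1/4}\qquad\text{for all integers }1\le t\le N^{1/3},
\end{align*}
such that $\|\tilde f-f\|_2\ge\frac23\|f\|_2\ge\frac12\sqrt N$, with probability $1-o(1)$ over the random bits of the decoder.
\end{corollary}

\begin{remark}
This matrix satisfies the conditions of \cite{CENR,LLS,ZL15,HWZW} with much room to spare. By \eqref{eq:search}, the error bound $2\sqrt2\,\varepsilon$ is attainable. Under the hypothesis, no decoder of polynomial size attains $A\varepsilon$, even with $A=2^{N/2}$.
\end{remark}

Nonlinear encoding does not help either.

\begin{corollary}\label{cor:bits}
Assume Hypothesis PLC, and let $s$ and $d$ be as in Theorem \ref{thm:hide}. Draw $f$ uniformly from $\{\pm1\}^N$ and $D$ from $\mathcal D_f$. Let an encoder map $(D,f)$ to $M$ bits, and let a decoder map $D$ and these bits to $\tilde f$. If both have size at most $d^K$, where $K$ is fixed and $N$ is large, then
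\begin{align*}
\Pr(\tilde f=f)\le2^{M-N}+s^{-1/2}.
\end{align*}
\end{corollary}

\noindent D. Evidence for the Hypothesis

\medskip
The \emph{block} of a vertex $i$ consists of all functions $\pi_{e,\tau}$ with $a(e,\tau)=i$. A real function of a table has \emph{block degree} at most $\Delta$ if it is a sum of functions that each depend on at most $\Delta$ blocks. This includes every polynomial of degree at most $\Delta$ in the bits of the table. The next theorem is unconditional.

\begin{theorem}\label{thm:low}
Take $\beta=1/10$ and $\alpha=16$ in \eqref{eq:par}, and draw the values $a(e,\tau)$ independently and uniformly from $[n]$. With probability $1-o(1)$ over the pattern, every function $F$ of block degree at most $n^{1/3}$ satisfies
\begin{align*}
|\E_{\Pl}F-\E_{\Un}F|\le2n^{-3/2}\sqrt{\operatorname{Var}_{\Un}F}.
\end{align*}
\end{theorem}

\begin{remark}
This is a low-degree bound in the sense of \cite{Hop}, the same kind of evidence that supports the assumptions of \cite{KKMR24,BDT}. Such bounds do not imply hardness for general algorithms \cite{HW}, so Theorem \ref{thm:low} is not a proof of Hypothesis PLC.
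\end{remark}

\section{Proofs of main results}

\noindent\textbf{Proof of Theorem \ref{thm:hide}.}
Implied constants depend only on $\alpha$, $\beta$ and $\gamma$.

\medskip
\emph{Step 1: parameters.}
Let $L=N(3N+1)$, so that $s<L\le N^3$. Put
\begin{align*}
n_0=s,\qquad n_{i+1}=\lceil n_i^{1+\beta}\rceil ,
\end{align*}
and let $J\ge1$ be the first index with $n_J\ge L$. For large $s$ we have $2n_i\le n_{i+1}\le n_i^2$. Since $s^{(1+\beta)^{J-1}}\le n_{J-1}<N^3$,
\begin{align*}
(1+\beta)^{J-1}\le\frac{3\log N}{\log s}.
\end{align*}

Let $h=\lceil4\alpha/\beta\rceil$ and $\kappa=\log h/\log(1+\beta)\ge1$. For $0\le i<J$ define
\begin{align*}
r_i=h^{J-1-i},\qquad R_i=\lceil n_i^{\beta/2}\rceil,\qquad \K_i=[n_i^\alpha]^{r_i},
\end{align*}
and let $\K_J=\{0,1\}$. Put $\ell=r_0\log s$. Then
\begin{align}\label{eq:ell}
r_0\le\ell\le\Big(\frac{3\log N}{\log s}\Big)^{\kappa}\log s\le(3\log N)^\kappa .
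\end{align}
Choose $C$ so large that $s\ge(\log N)^C$ implies, for large $N$,
\begin{align}\label{eq:room}
r_0\le s^{\beta/2}\qquad\text{and}\qquad\ell^3\le s^\gamma .
\end{align}
In particular, $r_i\le n_i^{\beta/2}$ for all $i<J$.

We claim that $|\K_{i+1}|\le R_i^{r_i}$. For $i=J-1$ this says $2\le R_{J-1}$. For $i<J-1$,
\begin{align*}
|\K_{i+1}|=n_{i+1}^{\alpha r_{i+1}}\le n_i^{2\alpha r_{i+1}}\le n_i^{\beta hr_{i+1}/2}\le R_i^{r_i}.
\end{align*}
We may therefore identify $\K_{i+1}$ with a subset of $\{0,\dots,R_i-1\}^{r_i}$. The step of Section 2 then applies with $n=n_i$, $m=n_{i+1}$, $r=r_i$, $\K=\K_i$ and $\K'=\K_{i+1}$. We call it level $i$, and write $T_i$ for its matrix and $k_i=\lceil n_i^\beta\rceil$.

Since $\log n_i\le2^i\log s$ and $h\ge2$, we have $r_i\log n_i\le\ell$ for $i<J$, and $\log n_J\le2\ell$. Hence $N\le e^{2\ell}$, and every dimension $d_i=n_i|\K_i|$, $0\le i\le J$, is at most $e^{O(\ell)}$.

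\medskip
\emph{Step 2: from tables to a frame.}
Every $f\in\mathcal G_N$ has a unique expansion
\begin{align*}
f_j=4^{-N}\Big(\sum_{l=0}^{3N-1}2^l\omega_{j,l}-2^{3N}\omega_{j,3N}\Big),\qquad\omega_{j,l}\in\{0,1\}.
\end{align*}
Pad these $L$ bits with zeros to obtain $\omega(f)\in\K_J^{n_J}$. The expansion is linear in the bits. So there is a fixed matrix $Y$, with $4^NY$ integral and entries bounded by $2^N$, such that $Y\chi(\omega(f))=f$ for all $f\in\mathcal G_N$.

Given tuples of tables $\Pi^{(0)},\dots,\Pi^{(J-1)}$ for the $J$ levels, put
\begin{align*}
F=q\,Y\,T_{J-1}(\Pi^{(J-1)})\cdots T_0(\Pi^{(0)}),\qquad q=4^N\prod_{i<J}((k_i-1)!)^2 .
\end{align*}
By Lemma \ref{lem:step}, $F$ is an $N\times d_0$ integer matrix. Since $n_i<N^3$ for $i<J$, that lemma and \eqref{eq:ell} bound its entries by $2^p$, for an integer $p=N^{O(1)}$ that does not depend on the tables. Let $D=c^{-1}[F,E]$ be the tight frame of Lemma \ref{lem:tight}.

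The number $d$ of its columns does not depend on the tables, and $N\le d\le e^{O(\ell)}$. By \eqref{eq:ell} this gives \eqref{eq:d}, after enlarging $C$. The map from the tables to $D$ does not involve $f$, and it is computed by a circuit of size $e^{O(\ell)}$.

\medskip
\emph{Step 3: the two laws.}
Let $\mathcal D_*$ be the law of $D$ when all tables are independent and uniform. To define $\mathcal D_f$, set $u^{(J)}=\omega(f)$, and draw $u^{(i)}\in\K_i^{n_i}$ independently and uniformly for $i<J$. Given these, draw $\Pi^{(i)}$ from $\Pl_{u^{(i)},u^{(i+1)}}$, independently for each $i$.

Applying Lemma \ref{lem:step} at every level gives
\begin{align*}
F\chi(u^{(0)})=qY\chi(u^{(J)})=qf .
\end{align*}
Thus $f=Dx$, where $x$ is $(c/q)\chi(u^{(0)})$ padded with zeros. This vector has $n_0=s$ nonzero entries, which proves (i).

\medskip
\emph{Step 4: indistinguishability.}
For $0\le i\le J$, let $\mathcal H_i$ be the law of $D$ when $\Pi^{(0)},\dots,\Pi^{(i-1)}$ are replaced by independent uniform tuples and the later levels are drawn as in $\mathcal D_f$. Then $\mathcal H_0=\mathcal D_f$ and $\mathcal H_J=\mathcal D_*$.

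To compare $\mathcal H_i$ with $\mathcal H_{i+1}$, condition on $u^{(i+1)}$ and on all tuples other than $\Pi^{(i)}$. These have the same joint law in the two experiments. They are independent of $u^{(i)}$, because level $i-1$, if there is one, has already been made uniform. So in $\mathcal H_i$ the conditional law of $\Pi^{(i)}$ is the one in Lemma \ref{lem:hide}, with $w=u^{(i+1)}$. In $\mathcal H_{i+1}$ it is uniform.

A circuit of size $d^{\log d}$ applied to $D$ becomes a circuit applied to $\Pi^{(i)}$ of size
\begin{align*}
d^{\log d}+e^{O(\ell)}=e^{O(\ell^2)}\le2^{s^\gamma-1}\le2^{n_i^\gamma-1}.
\end{align*}
Here we used \eqref{eq:room} and $\ell\ge\log s\to\infty$. By Lemma \ref{lem:hide}, its acceptance probabilities under $\mathcal H_i$ and $\mathcal H_{i+1}$ differ by at most $9n_i^{-5/6}$. Since $n_i\ge2^is$, the sum over $i$ is $O(s^{-5/6})$, which is at most $s^{-1/2}$ for large $N$. This proves (ii). \qed

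\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:sense}.}
Let $g\sim N(0,I_N)$. If $\|g\|_\infty<2^N$, obtain $f$ by rounding each entry of $g$ down to a multiple of $4^{-N}$. Otherwise put $f=0$; this has probability at most $N4^{-N}$. Draw $D$ from $\mathcal D_f$. Then $f$ is $s$-sparse in $D$, and $\|f\|_2^2/N\to1$ in probability. Let $\mathcal E$ be the event in \eqref{eq:main}. We modify the experiment twice.

First, fix $f$, the noise and the random bits of the scheme. Whether $\mathcal E$ occurs is now a function of $D$. It is computed by a circuit of size $d^{O(K)}$, because the digits of $b_j$ that are read depend on only that many digits of $z_j$. For large $N$ this size is at most $d^{\log d}$. By Theorem \ref{thm:hide}(ii) and averaging, $\Pr(\mathcal E)$ changes by at most $s^{-1/2}$ if we draw $D$ from $\mathcal D_*$, independently of $g$.

Second, answer the queries with $\langle\phi_j,g\rangle+z_j$ instead of $\langle\phi_j,f\rangle+z_j$. When $\|g\|_\infty<2^N$ we have $\|f-g\|_2\le\sqrt N4^{-N}$, so the means of the two answers differ by at most $N^{3/2}4^{-N}$. Their standard deviation is $2^{-N}$. Coupling the answers round by round shows that $\Pr(\mathcal E)$ changes by at most $N^{5/2}2^{-N}+N4^{-N}$.

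In the resulting experiment, fix $D$, the noise and the random bits. Each $\phi_j$ is then determined by the numbers $\langle\phi_i,g\rangle$ with $i<j$. Condition successively on all $M$ of these numbers. This fixes $\tilde f$ and the space $V=\{\phi_1,\dots,\phi_M\}^\perp$, and the projection of $g$ onto $V$ remains standard Gaussian on $V$. Moreover, $\dim V\ge N-M$. Among balls of equal radius, the centred one has the largest Gaussian measure. Together with Chebyshev's inequality, this gives
\begin{align*}
\Pr\big(\|\tilde f-g\|_2^2\le N-M-N^{2/3}\big)\le\Pr\big(\chi^2_{N-M}\le N-M-N^{2/3}\big)\le2N^{-1/3}.
\end{align*}
If $\mathcal E$ occurs and $\|g\|_\infty<2^N$, then the event on the left occurs. The exponentially small terms add up to less than $N^{-1/3}$, and \eqref{eq:main} follows. \qed

\bigskip
\noindent\textbf{Proof of Corollary \ref{cor:rip}.}
Let $M$ be a power of four with $N/8\le M\le N/2$. Let $\Phi$ have independent uniform entries $\pm M^{-1/2}$, and draw $(D,f,z)$ independently of $\Phi$ as in Theorem \ref{thm:sense}. Drawing $\Phi$ and running the decoder is a sensing scheme of size polynomial in $d$. Hence, with probability $1-o(1)$,
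\begin{align*}
\|\tilde f-f\|_2^2\ge(1/2-o(1))N,\qquad\|f\|_2^2=(1+o(1))N,\qquad\|z\|_2\le\varepsilon .
\end{align*}
Since $s\log d$ is polylogarithmic in $N$, Lemma \ref{lem:rip} applies with order $\lfloor N^{1/3}\rfloor s$ and $\delta=N^{-1/4}$. So the stated $D$-RIP also holds with probability $1-o(1)$. As $1/\sqrt2>2/3$, a typical realization of $(D,f,z,\Phi)$ has the required properties. \qed

\bigskip
\noindent\textbf{Proof of Corollary \ref{cor:bits}.}
For fixed $f$, the event $\tilde f=f$ is decided from $D$ by a circuit of size polynomial in $d$. By Theorem \ref{thm:hide}(ii), at a cost of $s^{-1/2}$ we may draw $D$ from $\mathcal D_*$, independently of $f$. For fixed $D$ and fixed random bits, the decoder has at most $2^M$ outputs. The signal is one of them with probability at most $2^{M-N}$. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:low}.}
For $V\subset[n]$ put
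\begin{align*}
k_e(V)=|\{\tau:a(e,\tau)\in V\}|,\qquad X(V)=\sum_{e=1}^m(k_e(V)-1)_+ .
\end{align*}
We first show that, with probability $1-o(1)$,
\begin{align}\label{eq:exp}
X(V)\le4|V|\qquad\text{whenever }|V|\le n^{1/3}.
\end{align}

Fix $V$ of size $v$ with $1\le v\le n^{1/3}$, and let $\theta=n^{1/3}$ and $\mu=kv/n$. The $k_e(V)$ are independent binomial variables with mean $\mu$, and $\theta\mu\le1$ for large $n$. Hence
\begin{align*}
\E\,\theta^{(k_e(V)-1)_+}\le1+\sum_{j\ge2}\frac{\theta^{j-1}\mu^j}{j!}\le1+\theta\mu^2 .
\end{align*}
Since $m\theta\mu^2\le8n^{-1/30}v\le v$, Markov's inequality gives $\Pr(X(V)>4v)\le e^vn^{-4v/3}$. There are at most $n^v$ sets of size $v$, and $\sum_{v\ge1}(en^{-1/3})^v=o(1)$. This proves \eqref{eq:exp}.

Fix a pattern that satisfies \eqref{eq:exp}. Norms and inner products below are those of $L^2(\Un)$. Let $\Lambda=d\Pl/d\Un$, and let $\Lambda_V$ be its conditional expectation given the blocks in $V$. This is the likelihood ratio of those blocks, so
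\begin{align*}
\Lambda_V=\E_u\prod_{e}Q^{(k_e(V)-1)_+}\,\mathbf 1\big\{\text{the values }\pi_{e,\tau}(u_{a(e,\tau)})\text{ with }a(e,\tau)\in V\text{ are all equal}\big\}.
\end{align*}

To compute $\|\Lambda_V\|^2$, take two independent labellings $u$ and $u'$, and let $W=\{i:u_i=u_i'\}$. Consider an edge $e$, and put $j=k_e(V\cap W)$. If $j=0$, its two indicators involve disjoint entries of the table, and the edge contributes the factor $1$. If $j\ge1$, they force $2k_e(V)-j$ distinct entries to be equal, and the factor is $Q^{j-1}$. Therefore
\begin{align*}
\|\Lambda_V\|^2=\E_W\,Q^{X(V\cap W)} .
\end{align*}
Define $c_I=\sum_{I'\subset I}(-1)^{|I\setminus I'|}Q^{X(I')}$, so that $Q^{X(V)}=\sum_{I\subset V}c_I$ for every $V$. Since $\Pr(I\subset W)=U^{-|I|}$,
\begin{align}\label{eq:mob}
\|\Lambda_V\|^2=\sum_{I\subset V}c_IU^{-|I|}.
\end{align}

The blocks are independent under $\Un$. Let $\Lambda=\sum_I\Lambda^{=I}$ be the corresponding orthogonal (Hoeffding) decomposition, for which $\|\Lambda_V\|^2=\sum_{I\subset V}\|\Lambda^{=I}\|^2$. Comparing this with \eqref{eq:mob} for all $V$ gives $\|\Lambda^{=I}\|^2=c_IU^{-|I|}$. The function $X$ is monotone, $Q=n^3$ and $U=n^{16}$. So for $|I|\le n^{1/3}$, the bound \eqref{eq:exp} yields
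\begin{align*}
\|\Lambda^{=I}\|^2\le2^{|I|}Q^{X(I)}U^{-|I|}\le(2n^{-4})^{|I|},
\end{align*}
and hence
\begin{align*}
\sum_{1\le|I|\le n^{1/3}}\|\Lambda^{=I}\|^2\le\sum_{v\ge1}(2n^{-3})^v\le4n^{-3}.
\end{align*}
If $F$ has block degree at most $n^{1/3}$, then
\begin{align*}
\E_{\Pl}F-\E_{\Un}F=\sum_{1\le|I|\le n^{1/3}}\langle\Lambda^{=I},F^{=I}\rangle .
\end{align*}
The Cauchy--Schwarz inequality completes the proof. \qed

\section{Conclusions}

Under Hypothesis PLC, sparsity in a known tight frame can be of no use to efficient methods. There are signals that polylogarithmically many measurements determine, but that no sensing scheme of polynomial size estimates appreciably better than white noise. A guarantee for an efficient decoder over all tight frames must therefore ask for more than $f=Dx$ with $x$ sparse, as \eqref{eq:analysis} does.

The result has four limitations. It is conditional, and some assumption is unavoidable at present: if NP had polynomial-size circuits, the search in \eqref{eq:search} could be done efficiently. The noise cannot be removed, since one exact measurement of unlimited precision determines a point of $\mathcal G_N$. Our sparse expansions rely on very large cancellations, so the theorems say nothing about Gabor frames, curvelets or other classical systems. Finally, when $s$ is polylogarithmic, $d$ is quasi-polynomial in $N$. We do not know whether the same gap occurs with $d=N^{O(1)}$, or whether it follows from a lattice assumption.

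\end{document}
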